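\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Two Is the Approximation Threshold for Scheduling Platoons\\
Through a Merge with a Cross Street}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well the maximum delay of vehicle platoons at an unregulated
intersection can be approximated. Besa Vial, Devanny, Eppstein, and Goodrich
showed that exact scheduling is NP-complete when one lane crosses a two-way
road that has a multiway merge in one direction. For this intersection and
every fixed $\eps>0$, we give a polynomial-time $(2+\eps)$-approximation, and
we prove that a factor of $2-\eps$ is NP-hard, even for polynomially bounded
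integer times. The threshold remains $2$ when one lane crosses any fixed number
$w\ge2$ of parallel merges. When $w$ is part of the input, a factor of
$n^{1-\eps}$ is NP-hard for $n$ platoons, even if no lanes merge, while a
factor of $n$ is easy to achieve.
\end{abstract}

\section{Introduction}
Autonomous vehicles can share an intersection without traffic lights, provided
that an algorithm tells each of them when to go. If they travel in
\emph{platoons} that may not be broken up, the algorithm has to fit blocks of
traffic of different lengths around one another. Besa Vial, Devanny, Eppstein,
and Goodrich~\cite{BDEG} formulated this as an offline problem whose objective
is the maximum delay. They solved it for several intersections with a constant
number of lanes. They also found an intersection, MULTI-CROSS, for which it is
NP-complete: arbitrarily many lanes merge into one, a further lane runs in the
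opposite direction, and a one-lane street crosses both.

That result does not say whether the difficulty costs the passengers anything.
The reduction is from \textsc{Partition}, and the delays that it distinguishes
can differ by an exponentially small fraction. On the other hand, small
scheduling errors add up at a saturated intersection, so it is not evident
that an efficient scheduler can stay within any constant factor of the optimum.

In this paper we determine how much extra delay is unavoidable for a
polynomial-time scheduler when one lane crosses a main road, assuming
$\mathrm P\ne\mathrm{NP}$. The answer is governed by the number of platoons
that the main road can carry through the intersection at the same time.

\subsection{Related Work}
The closest work is~\cite{BDEG}, whose model we use. Its algorithms are exact,
and its dynamic programs record how far each lane has advanced. They therefore
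take time exponential in the number of lanes. We know of no earlier
approximation or inapproximability bound for MULTI-CROSS.

Li and Wang~\cite{LW} showed how to shift $n$ intervals to the right so that
they no longer overlap, minimizing the largest shift, in $O(n\log n)$ time.
Although it is not phrased in terms of traffic, their theorem essentially
settles the pure multiway merge left open in~\cite{BDEG}, as we explain in
Section~\ref{sec:extremes}. The exchange arguments there and in the first step
of Lemma~\ref{lem:plan} are similar to theirs.

Dasler and Mount~\cite{DM} proved hardness for networks of many crossings by
storing truth values in the delays of vehicles. Our reductions also store
information in delays, but at a single intersection. Approximation guarantees
are known for other traffic problems, including safety
verification~\cite{CDV} and total completion time for bidirectional traffic on
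a path~\cite{DKL}. A recent preprint~\cite{DR} studies the grouping of vehicles
into platoons when all approaches conflict with each other. In machine
scheduling, Kellerer, Tautenhahn, and Woeginger~\cite{KTW} amplified small
timing errors into a polynomial inapproximability bound for total flow time.
Our reductions repeat a sequence of tests until some repetition must be
undisturbed, a device that we borrow from Lokshtanov, Marx, and
Saurabh~\cite{LMS}.

\subsection{Our Contributions}
Consider a one-lane side street crossing an avenue that consists of $w$
parallel merges, each with any number of incoming lanes. MULTI-CROSS has $w=2$,
and $w=1$ can be solved exactly using~\cite{LW}. For every fixed $\eps\in(0,1)$
we prove the following.
\begin{itemize}
\item For every fixed $w$ there is a polynomial-time $(2+\eps)$-approximation
(Theorem~\ref{thm:two}).
\item A factor of $2-\eps$ is NP-hard for MULTI-CROSS, and hence for every fixed
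$w\ge2$ (Theorem~\ref{thm:hardtwo}). The proof also shows that MULTI-CROSS is
strongly NP-complete.
\item If $w$ is part of the input, a factor of $n^{1-\eps}$ is NP-hard, even when
the avenue consists of $w$ ordinary lanes (Theorem~\ref{thm:wide}). A simple
rule achieves a factor of $n$ (Lemma~\ref{lem:n}).
\end{itemize}
We also obtain a $(3+\eps)$-approximation for several mutually crossing roads
that consist of a fixed total number of merges (Theorem~\ref{thm:three}).

The two bounds of $2$ have a common explanation. In a schedule with delay $d$,
each lane of a merge can remember a bit by running either on time or $d$ behind.
Our reduction shows that this memory can be made to persist as long as delays
stay somewhat below $2d$. Our algorithm shows that a delay slightly above $2d$
is enough to erase it at regular intervals.

\section{Definitions}
The lanes of an intersection are grouped into \emph{tracks}, and the tracks are
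grouped into \emph{roads}. Two lanes \emph{conflict} unless they belong to
different tracks of the same road. Thus a track models a merge with one or more
incoming lanes. An \emph{avenue crossing of width $w$} has two roads: an
\emph{avenue} with $w$ tracks, and a \emph{side street} with a single lane $b$.
MULTI-CROSS is the case in which the avenue has the two tracks
$\{m_1,\dots,m_k\}$ and $\{a\}$, where $k$ is part of the input.

There are $n$ platoons. Platoon $j$ has a lane, an integer \emph{release time}
$r_j\ge0$, and an integer \emph{length} $p_j>0$. On each lane, the intervals
$(r_j,r_j+p_j)$ are disjoint. Let $L=\max_j r_j+\sum_jp_j$. A schedule gives each
platoon a \emph{crossing time} $s_j$ at which it starts, and so a finishing time
$e_j=s_j+p_j$. It is \emph{valid} if:
\begin{itemize}
\item $s_j\ge r_j$ for all $j$;
\item $s_j\ge e_i$ whenever $i$ is released before $j$ on the same
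lane;\footnote{The corresponding itemized condition in~\cite{BDEG} mentions the
release time of $i$. We follow the accompanying text there, which requires
platoons on a lane to stay disjoint and in order.}
\item $(s_i,e_i)$ and $(s_j,e_j)$ are disjoint whenever $i\ne j$ are on
conflicting lanes.
\end{itemize}
The \emph{delay} of $j$ is $s_j-r_j$, the delay of a schedule is the largest delay
of a platoon, and $\OPT$ is the least delay of a valid schedule. Rounding all
crossing times down preserves validity, so we may assume that they are integers.
Our proofs sometimes create negative delays temporarily. If the last two
conditions hold and all delays lie in $[-x,y]$, then postponing everything by $x$
gives a valid schedule with delay at most $x+y$.

List the platoons by crossing time. A \emph{phase} is a maximal run of consecutive
platoons from one road. The \emph{span} of a set of platoons is the interval from
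its first crossing time to its last finishing time. The spans of different phases
have disjoint interiors.

A number $\theta$ is a \emph{break} for a road if none of its platoons released at
or after $\theta$ is in an earlier phase than one of its platoons released before
$\theta$. For a road with one lane, every number is a break. A schedule has
\emph{break spacing $\Lambda$} if every closed interval of length $\Lambda$
contains a break for each road.

\section{Polynomial-time Algorithms}
We first show that a schedule with frequent breaks can be matched, up to a small
error, in time polynomial in the number of lanes. We then bound the extra delay
needed to create breaks at different kinds of intersections.

\subsection{Dynamic programming between breaks}
We begin by making the delay polynomially bounded.

\begin{lemma}\label{lem:round}
Given an integer $q\ge2$ and a rational $\Delta>0$, let $\delta=\Delta/((q-1)n)$.
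In polynomial time we can construct an integer instance with $n$ platoons on the
same lanes such that:
(a) if $\OPT\le\Delta$, the new instance has a valid schedule with delay at most
$qn$; and
(b) a valid schedule with delay $D$ for the new instance yields one with delay at
most $(D+n)\delta$ for the original.
\end{lemma}

\begin{proof}
Take $\delta$ as the unit of time. Let $p'_j=\lceil p_j\rceil$ and
$r'_j=\max(\lceil r_j\rceil,r'_i+p'_i)$, where $i$ is the platoon just ahead of $j$
on its lane, and the second term is omitted if there is none. By induction, the
$m$th platoon on a lane has $r_j\le r'_j\le r_j+m$. This gives (b).

For (a), sort the platoons by their crossing times in an optimal schedule. If $j$
is in position $m$, set $s'_j=\lceil s_j\rceil+m-1$. Whenever $e_i\le s_j$ we have
$\lceil s_i\rceil+\lceil p_i\rceil\le\lceil s_j\rceil+1$, and therefore
$s'_i+p'_i\le s'_j$. Induction along each lane gives $s'_j\ge r'_j$. Finally,
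$s'_j-r'_j\le s_j-r_j+n\le qn$.
\end{proof}

A \emph{checkpoint} of a track is a set that contains an initial part of each of
its lanes, and that consists of all but at most one of its platoons released
before some time. A track has $O(n^2)$ checkpoints, however many lanes it has.
They include the empty set and the set of all its platoons.

A \emph{bin} is an interval with integer endpoints. A \emph{$(K,D)$-plan} gives each
track a sequence of bins, in time order and with disjoint interiors, and assigns
the platoons of the track to these bins so that:
\begin{enumerate}
\item[(i)] the bin of platoon $j$ is contained in $[r_j,r_j+p_j+D]$, and the total
length assigned to each bin is positive and at most the length of the bin;
\item[(ii)] no platoon is in an earlier bin than a platoon ahead of it on its lane;
\item[(iii)] bins of different roads have disjoint interiors;
\item[(iv)] each sequence can be cut into \emph{segments} of at most $K$ bins so
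that the platoons before each cut form a checkpoint.
\end{enumerate}
Sending the platoons of each bin through consecutively, in order of release, turns
a plan into a valid schedule with delay at most $D$.

\begin{lemma}\label{lem:plan}
Let $D$ and $\eta$ be positive integers. If there is a valid integer schedule with
delay at most $D$ and break spacing $\Lambda$, then there is a
$(K,D+4\eta)$-plan with $K=6((\Lambda+3D)/\eta+2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: creating checkpoints.} For each road choose breaks $\theta_m$,
$m\in\mathbb Z$, with $2D\le\theta_{m+1}-\theta_m\le2D+\Lambda$. For each track of
the road and each $m$, we arrange that the platoons starting before some time
$t_m\in[\theta_m,\theta_m+D]$ form a checkpoint.

Write $\theta=\theta_m$, and let $X$ be the set of platoons of the track released
before $\theta$. These start before $\theta+D$, and the other platoons of the track
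start at or after $\theta$. If all of $X$ crosses before all the others, $X$ is the
required checkpoint. Otherwise, let $x$ be the last member of $X$ to cross and $y$
the first nonmember. Then $\theta\le s_y<s_x<\theta+D$, and $x$ and $y$ are in the
same phase because $\theta$ is a break.

Among the platoons of the track that start in $[s_y,s_x)$, pack the members of $X$
against the left end of this interval and the others against the right end,
keeping the order within each group. The former can only move earlier, and still
start at or after $\theta$. The latter can only move later, and still start before
$\theta+D$. On each lane, members of $X$ are ahead of nonmembers. So the schedule
remains valid, with delay at most $D$ and the same phases. The platoons before $y$
now form the checkpoint $X\setminus\{x\}$. The changes for different $m$ take place
in disjoint intervals.

\emph{Step 2: reducing the number of phases.} Divide time into cells of length
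$\eta$ with integer endpoints. The phases whose spans lie within a given closed
cell are consecutive. Sort them stably by road, moving each rigidly, and pack them
from the start of the first. This preserves the order on each track and the
half-open cell in which each platoon starts. All delays now lie in
$[-\eta,D+\eta]$. The platoons of one road that start in one cell belong to at most
three phases: the one formed by sorting, and one across each end of the cell.

\emph{Step 3: forming bins.} Cut the sequence of platoons of each track at the
checkpoints from Step~1, and wherever the phase or the starting cell changes. Then
make the last platoon of each group into a group of its own. Every group is now a
single platoon or has its span within a cell. So if $j$ is in a group with span
$[u,v]$, then
\[
u\ge s_j-\eta\ge r_j-2\eta
\qquad\text{and}\qquad
v\le e_j+\eta\le r_j+p_j+D+2\eta .
\]
Take the spans, postponed by $2\eta$, as bins. This gives (i) and (ii). Condition
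(iii) holds because every group lies in one phase. The platoons between two
consecutive checkpoints start in cells that meet $[t_m,t_{m+1})$. There are at most
$(\Lambda+3D)/\eta+2$ such cells, and each contributes at most six groups. This
gives (iv).
\end{proof}

\begin{lemma}\label{lem:dp}
For an intersection with $c$ tracks, we can find a $(K,D)$-plan, or determine that
none exists, using $(n+D)^{O(cK)}$ arithmetic operations.
\end{lemma}

\begin{proof}
A bin $[u,v]$ holding $j$ has $u\in[r_j,r_j+D]$ and $v\in[r_j+p_j,r_j+p_j+D]$, so
there are at most $n(D+1)^2$ candidate bins. If it holds another platoon $i$, then
$p_i+p_j\le v-u\le\min(p_i,p_j)+D$, which implies $v-u\le2D$. The load of a
partially filled bin therefore has at most $2D+n+1$ possible values.

For each track, enumerate all pairs of checkpoints $X\subsetneq X'$ together with a
sequence of at most $K$ candidate bins. Call this a \emph{feasible segment from $X$
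to $X'$} if $X'\setminus X$ can be assigned to the bins subject to (i) and (ii). To
test feasibility, process these platoons lane by lane, in release order on each
lane. A dynamic program needs to remember only the loads of the bins and the bin
of the previous platoon, so it takes $(n+D)^{O(K)}$ operations.

Now let a \emph{state} record, for each track, a checkpoint, a list of at most $K$
pending bins, and the right endpoint of the last bin used. Initially the
checkpoints and lists are empty and the endpoints are $-\infty$. There are two
kinds of move. A track with checkpoint $X$ and an empty list may choose a feasible
segment from $X$ to $X'$, replace $X$ by $X'$, and take the bins of the segment as
its list. A track may also use and remove its first pending bin $[u,v]$, provided
that $u$ is at least its own recorded endpoint and those of all tracks on other
roads.

A path to a state with full checkpoints and empty lists describes a plan.
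Condition (ii) holds between segments because checkpoints contain initial parts of
lanes. Conversely, a plan gives such a path if we use its bins in order of their
left endpoints. There are $(n+D)^{O(cK)}$ states, so a graph search finishes the
proof.
\end{proof}

\begin{lemma}\label{lem:meta}
Let $\gamma\in\{2,3\}$, and consider a family of intersections with at most $c$
tracks. Suppose that the following holds whenever $d=q\eta$, for positive integers
$\eta$ and $q$ with $q$ even: every instance with $\OPT\le d$ has a valid integer
schedule with delay at most $\gamma d+2\eta$ and break spacing $2(q+2)d$. Then, for
$0<\eps<1$, a valid schedule with delay at most $(\gamma+\eps)\OPT$ can be found in
time $(n/\eps)^{O(c/\eps^2)}\log^{O(1)}L$.
\end{lemma}

\begin{proof}
We can test directly whether $\OPT=0$. Otherwise $1\le\OPT\le L$, and we try as
$\Delta$ each power of $1+1/q$ from $1$ up to the first that is at least $L$. For
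each, we apply Lemma~\ref{lem:round} and search for a plan using
Lemma~\ref{lem:dp}. We return the best schedule found.

One of the trials has $\OPT\le\Delta\le(1+1/q)\OPT$. Apply the hypothesis and
Lemma~\ref{lem:plan} to its rounded instance, with $\eta=n$. They show that there
is a $(K,(\gamma q+6)n)$-plan with $K=O(q^2)$, and these are the parameters that we
use in the search. The resulting schedule for the original instance has delay at
most
\[
\frac{\gamma q+7}{q-1}\Bigl(1+\frac1q\Bigr)\OPT ,
\]
which is at most $(\gamma+\eps)\OPT$ for a suitable even $q=O(1/\eps)$.
\end{proof}

\subsection{Crossings with a fixed number of tracks}
The simplest way to create breaks is to let each road go only once in each period
of length about $d$.

\begin{lemma}\label{lem:three}
If $d$ is a positive integer and $\OPT\le d$, there is a valid integer schedule
with delay at most $3d$ and break spacing $d$.
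\end{lemma}

\begin{proof}
In an optimal schedule, let $\tau_1$ be the start of the first phase. Let
$\tau_{m+1}$ be the earliest start of a phase at or after $\tau_m+d$, or $\infty$
if there is none. The phases starting in $[\tau_m,\tau_m+d)$ form block $m$. All
but the last of them lie within that interval. Leave the last in place. Sort the
others stably by road, putting the road of the last phase at the end, and pack
them from $\tau_m$. No platoon moves by more than $d$, so postponing everything by
$d$ gives a valid schedule with delay at most $3d$.

The platoons of a road in one block now lie in a single phase. Platoons in blocks
before $m$ are released before $\tau_m$, and those in blocks after $m$ are released
at or after $\tau_{m+1}-d$. Hence every $\theta\in[\tau_m,\tau_{m+1}-d]$ is a break
for every road, and so is every $\theta<\tau_1$.
\end{proof}

\begin{theorem}\label{thm:three}
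For fixed $c$ and $\eps>0$, the minimum delay at intersections with at most $c$
tracks, and any number of lanes, can be approximated within $3+\eps$ in polynomial
time.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:three} supplies the hypothesis of Lemma~\ref{lem:meta} with
$\gamma=3$.
\end{proof}

\subsection{Avenue crossings}
To reach a factor of $2$, we must keep all delays within roughly $[-d/2,3d/2]$
before the final postponement. We clear the side-street traffic out of a short
stretch of the schedule, moving some of it earlier and the rest later. The stretch
has to be chosen with care, because a long platoon in its middle might be unable
to move in either direction.

\begin{lemma}\label{lem:two}
Let $d=q\eta$, for positive integers $\eta$ and $q$ with $q$ even. An avenue
crossing instance with $\OPT\le d$ has a valid integer schedule with delay at most
$2d+2\eta$ and break spacing $2(q+2)d$.
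\end{lemma}

\begin{proof}
Take an optimal integer schedule, and number the side-street platoons
consecutively. All times below refer to this schedule. Divide time into zones
$J=[z,z+(q+2)d]$. It suffices to obtain a break for the avenue in each zone. The
changes made for a zone will lie inside it. Their only effect on the phases of the
avenue will be to join consecutive ones, which cannot destroy a break.

Suppose first that no side-street platoon starts in some interval
$(\theta,\theta+d)\subseteq J$. If avenue platoons $x,y$ have $r_x<\theta\le r_y$
and $s_y<s_x$, then both start in $[\theta,\theta+d)$ and so belong to one phase.
Thus $\theta$ is already a break. We may therefore assume that a side-street
platoon starts in every open subinterval of $J$ of length $d$.

\emph{Choosing the stretch.} Call a pair $i<j$ of side-street platoons \emph{wide}
if $e_j-s_i\ge d$, and call $i+1,\dots,j-1$ its \emph{inner} platoons. If
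$z<s_i<z+qd$, our assumption implies that $p_i<d$, that there is a least $j=j(i)$
for which $(i,j)$ is wide, and that $s_j<s_i+2d$. In particular
$[s_i,s_j]\subseteq J$.

Begin with an $i$ such that $z<s_i<z+d$. While $(i,j(i))$ has an inner platoon $h$
with $p_h>p_i+\eta$, replace $i$ by $h$. Inner platoons finish before $s_i+d$, so
each replacement advances $s_i$ by less than $d$ and keeps $p_i<d=q\eta$. There are
thus fewer than $q$ replacements, and $s_i<z+qd$ throughout.

When this process stops, the total length $g$ of the inner platoons is less than
$d-p_i$, and each of them has length at most $p_i+\eta$. Fix $j=j(i)$, and increase
$i$ for as long as the pair remains wide. This only discards inner platoons. For
the final pair, every inner platoon $h$ satisfies
\begin{equation}\label{eq:stretch}
g+p_h<d+\eta,\qquad e_{j-1}-s_i<d,\qquad e_j-s_{i+1}<d .
\end{equation}

\emph{Clearing the stretch.} The interval $[e_i,s_j]$ consists of the inner platoons
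alternating with gaps, in which avenue traffic may cross. We pack an initial part
of the sequence of inner platoons against its left end, and the rest against its
right end. The gaps, with their contents, go consecutively in the middle. It
remains to decide where to split the sequence.

For an inner platoon $h$, let $\ell_h\in[0,d]$ be its delay. Let $f_h^-$ and $f_h^+$
be the total lengths of the gaps in $[e_i,s_j]$ before and after it, and let
\[
g_h^-=p_{i+1}+\dots+p_h,\qquad g_h^+=p_h+\dots+p_{j-1}.
\]
Its new delay will be $\ell_h-f_h^-$ if it goes left, and $\ell_h+f_h^+$ if it goes
right. Call $h$
\begin{align*}
\text{\emph{left-blocked}}&\quad\text{if}\quad
  g_h^->d/2+\eta\quad\text{or}\quad \ell_h-f_h^-<-d/2,\\
\text{\emph{right-blocked}}&\quad\text{if}\quad
  g_h^+>d/2+\eta\quad\text{or}\quad \ell_h+f_h^+>3d/2 .
\end{align*}
No platoon is blocked in both directions, because each of the four combinations
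contradicts~\eqref{eq:stretch}.
\begin{itemize}
\item If $g_h^-$ and $g_h^+$ both exceed $d/2+\eta$, then
$g+p_h=g_h^-+g_h^+>d+2\eta$.
\item If both conditions on $\ell_h$ hold, then $f_h^-+f_h^+>2d$. But
$f_h^-\le e_{j-1}-s_i<d$ and $f_h^+\le e_j-s_{i+1}<d$.
\item If $\ell_h-f_h^-<-d/2$ and $g_h^+>d/2+\eta$, then
$d<f_h^-+g_h^+\le e_{j-1}-s_i$.
\item If $\ell_h+f_h^+>3d/2$ and $g_h^->d/2+\eta$, then
$d<f_h^++g_h^-\le e_j-s_{i+1}$.
\end{itemize}
From $h$ to $h+1$, the value $g_h^-$ increases, and $\ell_h-f_h^-$ changes by
$p_h-(r_{h+1}-r_h)\le0$. So the left-blocked platoons form a final part of the
sequence. Send them right, and send the others left.

No platoon moves in a blocked direction. Hence the side-street delays lie in
$[-d/2,3d/2]$, and the total length sent in each direction is at most $d/2+\eta$.
No gap therefore moves by more than $d/2+\eta$. After treating all zones, postpone
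everything by $d/2+\eta$. The result is valid and has delay at most $2d+2\eta$.

Finally, any avenue platoons between $i$ and $j$ now lie in one phase. Those before
$i$ are released before $s_i$, and those after $j$ are released at or after
$e_j-d\ge s_i$. So the original time $s_i\in J$ is a break.
\end{proof}

\begin{theorem}\label{thm:two}
For avenue crossings of width $w$ and $0<\eps<1$, a valid schedule with delay at
most $(2+\eps)\OPT$ can be found in time $(n/\eps)^{O(w/\eps^2)}\log^{O(1)}L$. In
particular, for fixed $\eps$, MULTI-CROSS has a polynomial-time
$(2+\eps)$-approximation.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:two} supplies the hypothesis of Lemma~\ref{lem:meta} with $\gamma=2$
and $c=w+1$.
\end{proof}

\subsection{Width one and unbounded width}\label{sec:extremes}
We record two simple facts for comparison with the lower bounds. At width one all
lanes conflict, and the problem reduces to that of Li and Wang.

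\begin{lemma}[a consequence of~\cite{LW}]
If all lanes conflict, a minimum-delay schedule can be found in polynomial time.
\end{lemma}

\begin{proof}
The one-direction algorithm of~\cite{LW} finds a schedule with the least delay $d$
when platoons on a lane are allowed to pass each other. Suppose that in this
schedule $j$ crosses before $i$, although $r_i+p_i\le r_j$. Within $[s_j,e_i]$, pack
the platoons released before $r_j$ to the left and the others to the right, keeping
the order within each group. The former move earlier, but not before $r_j$. The
latter move later, but start before $e_i\le r_j+d$. All delays remain in $[0,d]$,
and fewer pairs are out of release order. After $O(n^2)$ such steps, no passing
remains.
\end{proof}

\begin{lemma}\label{lem:n}
At any intersection, a valid schedule with delay at most $(n-1)\OPT$ can be found in
polynomial time.
\end{lemma}

\begin{proof}
Sort the platoons by $r_j+p_j/2$, which respects the order on each lane. Start each
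one as soon as it is released and all earlier conflicting platoons have finished.
If $i$ precedes $j$ and conflicts with it, then $r_i+p_i-r_j\le r_j+p_j-r_i$. One of
the two goes first in an optimal schedule, so $r_i+p_i-r_j\le\OPT$. Thus if $j$
starts when $i$ finishes, its delay exceeds that of $i$ by at most $\OPT$. The bound
follows by induction.
\end{proof}

\section{Hardness}
Both of our reductions keep the intersection saturated, so that wasted time is never
recovered. A schedule with small delay can then waste time only a limited number of
times. We repeat a sequence of tests often enough that one repetition has no waste,
and read a solution from that repetition.

\subsection{MULTI-CROSS}
We reduce from \textsc{Exact Cover by 3-Sets}, which is NP-complete~\cite{GJ}. Given
three-element subsets $S_1,\dots,S_k$ of $\{0,\dots,3u-1\}$, it asks whether some of
them cover every element exactly once. We may assume that $1\le u<k$ and that each
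element $x$ lies in $n_x\ge1$ of the sets. Lane $m_i$ will indicate that $S_i$ is
chosen by running $q$ platoons behind lane $a$.

Fix a constant integer $q\ge4$, and set
\begin{gather*}
Q=k+1,\qquad B=Q^{5q+1},\qquad T=qQB,\\
D=(2q-2)T,\qquad R=14q+6uq,\qquad N=(2D+1)R .
\end{gather*}
For an integer $t$, write $\bar t=t\bmod R$. For each element $x$, let
$I_x=[10q+2qx,\,11q+2qx)$. Let $\chi_x(t)$ be $1$ if $\bar t\in I_x$, and $0$
otherwise. Let $\rho(t)$ be $Q^{1+(\bar t\bmod 5q)}$ if $\bar t\ge5q$, and $0$
otherwise. Define the $R$-periodic functions
\begin{align*}
\varphi_i(t)&=\rho(t)+\sum_{x\in S_i}\chi_x(t)\qquad(1\le i\le k),\\
\varphi_a(t)&=(k-u)\rho(t)+u\rho(t-q)
   +\sum_x\bigl((n_x-1)\chi_x(t)+\chi_x(t-q)\bigr).
\end{align*}
The intervals $I_x$ and $I_x+q$ are all disjoint. Consequently no carries occur in
base $Q$, either in $\varphi_a(t)$ or in any sum $\sum_{i=1}^k\varphi_i(t_i)$. Both
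quantities lie in $[0,B)$. The $\chi$ terms determine their units digits, and the
$\rho$ terms determine the other digits.

Let $P_i(t)=Bt+\varphi_i(t)$ and $P_a(t)=kBt+\varphi_a(t)$, and write
$\alpha_t=P_a(t+1)-P_a(t)$. Each lane receives platoons numbered $t=0,\dots,N-1$:
\begin{itemize}
\item on $m_i$, with release time $tT$ and length $P_i(t+1)-P_i(t)\in(0,2B)$;
\item on $a$, with release time $tT$ and length $\alpha_t\in(0,T/q)$;
\item on $b$, with release time $tT+\alpha_t$ and length $T-\alpha_t$.
\end{itemize}
The platoons on each lane are disjoint, as required. Since $q$ is constant, the
number of platoons and all times are polynomial in $k$.

\begin{lemma}\label{lem:yes}
If there is an exact cover, then $\OPT\le(q+1)T$.
\end{lemma}

\begin{proof}
Let $z_i=q$ if $S_i$ is in the cover, and $z_i=0$ otherwise. Then
$\sum_i\varphi_i(t-z_i)=\varphi_a(t)$ for every integer $t$, and so
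\[
\sum_i\bigl(P_i(t-z_i+1)-P_i(t-z_i)\bigr)=\alpha_t .
\]
Let the platoons on $a$ and $b$ cross without delay. For $0\le t<N+q$, send platoon
$t-z_i$ of each lane $m_i$, if it exists, through the merge during
$[tT,tT+\alpha_t]$. These platoons fit by the displayed identity, whose terms are all
positive. Their delays are at most $qT+\alpha_t$.
\end{proof}

\begin{lemma}\label{lem:no}
If $\OPT<(2q-2)T$, then there is an exact cover.
\end{lemma}

\begin{proof}
Take a valid integer schedule with delay less than $D$.

\emph{Finding a repetition without waste.} All platoons cross within $[0,NT+D]$. The
platoons on $a$ and $b$ conflict pairwise and have total length $NT$. The same is true
of the platoons on $m_1,\dots,m_k$ and $b$, because by periodicity the merge and lane
$a$ each carry total length $kBN$. So there are at most $2D$ unit intervals in
$[0,NT+D]$ during which one of these two families is idle.

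Let $\tau_h$ be the crossing time of platoon $h$ on $b$. The $2D+1$ intervals
$[\tau_{gR},\tau_{gR+R-1}]$ are disjoint, so in one of them neither family is ever
idle. Subtract $gR$ from all platoon numbers and $gRT$ from all times, so that this
interval becomes $[\tau_0,\tau_{R-1}]$. The formulas for release times and lengths are
unchanged.

At time $\tau_h$, no avenue platoon is partly across. Let $t(h)$ and $t_i(h)$ be the
numbers of the next platoons on $a$ and $m_i$, taking one more than the last number if
a lane is exhausted. We have $hT<\tau_h<(h+2q-1)T$. Every avenue platoon that has
crossed was released before $\tau_h$, and every other one is released after
$\tau_h-D$. Hence
\begin{equation}\label{eq:near}
|t(h)-h|<2q\qquad\text{and}\qquad|t_i(h)-h|<2q .
\end{equation}
Between consecutive platoons of $b$ in our interval, both $a$ and the merge are
continuously busy. So $\sum_iP_i(t_i(h))-P_a(t(h))$ has the same value for all
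$0\le h<R$. At $h=3q$, all the $\varphi$ terms vanish by~\eqref{eq:near}, so this value
is a multiple of $B$. It follows that
\begin{equation}\label{eq:digits}
\sum_i\varphi_i(t_i(h))=\varphi_a(t(h))\qquad(0\le h<R),
\end{equation}
since the two sides are congruent modulo $B$ and lie in $[0,B)$.

\emph{Identifying the lanes that are behind.} From now on let $8q\le h\le R-2q$.
By~\eqref{eq:near}, the numbers $t_i(h)$, $t(h)$, and $t(h)-q$ lie in $[5q,R)$. Compare
the digits of~\eqref{eq:digits} other than the units digit. They show that, modulo $5q$,
exactly $u$ lanes have $t_i(h)\equiv t(h)-q$ and the other $k-u$ have
$t_i(h)\equiv t(h)$. As $|t_i(h)-t(h)|<4q$, these congruences are equalities. Let $Z(h)$
be the set of the $u$ indices $i$ with $t_i(h)=t(h)-q$.

\emph{The same lanes stay behind.} Let $t=t(h)$ and $t'=t(h+1)$, with $h$ and $h+1$ both
in range. We claim that $t'-t<q$. Suppose otherwise. A merge lane outside $Z(h+1)$ has
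sent its platoon $t'-1$ by time $\tau_{h+1}$, so $\tau_{h+1}>(t'-1)T$. The time between
platoons $h$ and $h+1$ of $b$ is filled by $t'-t$ platoons of $a$, each shorter than
$T/q$. Therefore platoon $h$ of $b$ finishes after $(t'-1)T-(t'-t)T/q$. At that moment a
lane in $Z(h)$ has not yet sent its platoon $t-q$, which was released at $(t-q)T$. The
delay of that platoon exceeds
\[
(q-1)T+(t'-t)(1-1/q)T\ \ge\ (2q-2)T,
\]
a contradiction. This proves the claim.

If $i\notin Z(h)$, then $t_i(h+1)\ge t>t'-q$, so $i\notin Z(h+1)$. The two sets have the
same size, and hence $Z(h)$ is one fixed set $Z$.

\emph{These lanes form an exact cover.} As $h$ runs from $8q$ to $R-2q$, the value $t(h)$
rises from below $10q$ to above $R-4q=10q+6uq$, in steps smaller than $q$. It therefore
visits every $I_x$. When $t(h)\in I_x$, the number $t(h)-q$ lies in none of these
intervals. The units digit of~\eqref{eq:digits} then says that exactly $n_x-1$ indices
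$i\notin Z$ have $x\in S_i$. So exactly one index $i\in Z$ has $x\in S_i$.
\end{proof}

\begin{theorem}\label{thm:hardtwo}
For every fixed $\eps\in(0,1)$, it is NP-hard to approximate the minimum delay for
MULTI-CROSS within $2-\eps$, even when all release times and lengths are polynomially
bounded integers. The same holds for avenue crossings of any fixed width $w\ge2$. The
decision version of MULTI-CROSS is strongly NP-complete.
\end{theorem}

\begin{proof}
Choose $q$ with $(2q-2)/(q+1)>2-\eps$, and apply Lemmas~\ref{lem:yes} and~\ref{lem:no}.
For $w>2$, leave the additional tracks empty. An integer schedule certifies membership
in NP.
\end{proof}

\subsection{Wide avenues}
When the lanes of the avenue run in parallel, each one remembers its own wasted time.
Allowing a larger delay does not erase this memory. We use it to reduce from
\textsc{3-Coloring}, which is NP-complete~\cite{GJ}.

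Let $G$ have vertices $1,\dots,w$ and $m$ edges. A \emph{test} is a list of nonempty sets
$A_1,\dots,A_w\subseteq\{0,\dots,4\}$. A vector $x\in\mathbb Z^w$ \emph{passes} the test
if there is an integer $y$ with $y-x_i\in A_i$ for all $i$. We use $m+1$ tests. The first
has $A_i=\{0,1,2\}$ for all $i$. The test for an edge $uv$ has $A_u=\{2\}$,
$A_v=\{0,1,3,4\}$, and $A_i=\{0,\dots,4\}$ for all other $i$. A vector that passes every
test takes at most three values and differs across each edge. Conversely, a proper
coloring $x\in\{0,1,2\}^w$ passes the first test with $y=2$, and the test for $uv$ with
$y=2+x_u$.

Let $T\ge8$ be an integer. Repeat the list of tests $wT+1$ times, obtaining tests numbered
$g=0,\dots,N-1$, where $N=(m+1)(wT+1)$. Denote their sets by $A_i^g$. For each $g$, the
side street has a platoon of length $1$ released at $g(T+1)$.

The avenue has $w$ tracks with one lane each. The \emph{marks} of lane $i$ are the numbers
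$gT+\sigma$ with $0\le g<N$ and $\sigma\in A_i^g$. For each mark $gT+\sigma$ except the
last, the lane has a platoon released at $g(T+1)+\sigma$, whose length is the distance to
the next mark. These platoons are disjoint.

\begin{lemma}\label{lem:wideyes}
If $G$ is 3-colorable, then $\OPT\le4$.
\end{lemma}

\begin{proof}
Let $x\in\{0,1,2\}^w$ be a proper coloring, passing test $g$ with $y_g\in\{2,3,4\}$. Delay
side-street platoon $g$ by $y_g$. On lane $i$, delay the platoon at mark $gT+\sigma$ by
$x_i$ if $\sigma<y_g-x_i$, and by $x_i+1$ otherwise. Each lane then moves continuously,
except for a unit pause at each of its marks $gT+y_g-x_i$. This pause begins at time
$g(T+1)+y_g$ on every lane, which is exactly when side-street platoon $g$ crosses.
\end{proof}

\begin{lemma}\label{lem:wideno}
If $\OPT\le T-4$, then $G$ is 3-colorable.
\end{lemma}

\begin{proof}
In an optimal integer schedule, let side-street platoon $g$ cross at $\tau_g=g(T+1)+y_g$,
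where $0\le y_g\le T-4$. At that time each avenue lane has advanced exactly to one of its
marks. This mark belongs to test $g$. If it belonged to an earlier test, the next platoon
on the lane would have delay at least $T-3$. A mark of a later test cannot be reached
before time $g(T+1)+T>\tau_g$.

Write the mark of lane $i$ as $gT+\sigma_i(g)$, and let $x_i(g)=y_g-\sigma_i(g)$. The vector
$x(g)$ passes test $g$, and its entries lie in $[-4,T-4]$. Between side-street platoons $g$
and $g+1$, lane $i$ advances by $T+\sigma_i(g+1)-\sigma_i(g)$, and the available time is
$T+y_{g+1}-y_g$. Hence $x_i(g+1)\ge x_i(g)$. The vector $x(g)$ therefore changes at most
$wT$ times. It is constant throughout one of the $wT+1$ repetitions, and that constant
vector passes all the tests.
\end{proof}

\begin{theorem}\label{thm:wide}
For every fixed $\eps\in(0,1)$, it is NP-hard to approximate the minimum delay within
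$n^{1-\eps}$ for avenue crossings whose width is part of the input. This holds even when
every track is a single lane and all release times and lengths are polynomially bounded
integers.
\end{theorem}

\begin{proof}
The construction has $n\le(5w+1)N\le CT$ platoons, where $C=12w^2(m+1)$. Take
$T=C^{\lceil2/\eps\rceil}$, which is polynomial in the size of $G$. Then
$4n^{1-\eps}\le4CT^{1-\eps}\le4T/C\le T-4$. By Lemmas~\ref{lem:wideyes}
and~\ref{lem:wideno}, an $n^{1-\eps}$-approximation would decide whether $G$ is
3-colorable.
\end{proof}

\section{Conclusion and Future Work}
Unless $\mathrm P=\mathrm{NP}$, the infimum of the approximation ratios achievable in
polynomial time for a one-lane side street is $1$ at width one and $2$ at every larger
fixed width. At unbounded width, the best ratio is $n^{1-o(1)}$.

Several questions remain. We do not know whether a ratio of exactly $2$ is attainable for
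MULTI-CROSS. The exponent of our algorithm grows quickly as $\eps$ decreases, and a
practical constant-factor algorithm would be valuable. For general intersections with a
fixed number $c\ge3$ of tracks, our results place the threshold between $2$ and $3$.
Lemma~\ref{lem:two} does not extend directly, because it divides the cross traffic between
two platoons, which can waste time if the cross street also has parallel lanes. Finally, our
algorithms do not cover an unbounded number of roads of bounded width.

\end{document}
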